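# Optimal betting for an adversarial multi-armed bandit with expert advice

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $N$ experts tell us which of $K$ slot machines to play and what fraction of our wealth to bet, and that we only see the machine we play. If the best expert multiplies its wealth by $e^G$, how much can we make? We answer this question with sharp constants, for arbitrary outcomes and any number of pulls. For large $N$, the optimal expected log-wealth is negligible until $G$ reaches $K\log N$, then equals $G/K-\log N$, and finally equals $(\sqrt G-\sqrt{(K-1)\log N})^2$, up to lower-order terms. We present the Kelly-EXP4 algorithm, which attains these values, and we prove a matching converse. We also find the sharp leading constant of the regret for general bounded payoffs.

## 1 Introduction

A gambler who plays an even-money slot machine with winning probability $p$ maximizes the growth rate of wealth by staking the fraction $2p-1$ [Kelly, 1956]. With one machine, we can do nearly as well without any probability model. Given $N$ betting strategies, called experts, we divide our money among them. If the best one earns log-wealth $G$, then we earn at least $G-\log N$, whatever the outcomes are and however long the game lasts. This fact underlies universal portfolios [Cover, 1991] and the aggregating algorithm [Vovk, 1998].

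Now suppose that there are $K\ge2$ machines (arms), and that we only see the one we pull. Ehlert [2017] asked which arm to pull and how much to bet, and proposed the Kelly-UCB algorithm for i.i.d. arms. Sandoval et al. [2026] attain the growth rate of the best arm and bet for general bounded i.i.d. payoffs, and apply this to sequential testing. Both rely on the arms having fixed distributions. We ask what becomes of the assumption-free guarantee $G-\log N$ when there are many arms.

The answer is the function

$$
F_K(G,L)=\begin{cases}
0, & 0\le G\le KL,\\[2pt]
G/K-L, & KL\le G\le \frac{K^2}{K-1}L,\\[2pt]
\big(\sqrt G-\sqrt{(K-1)L}\big)^2, & G\ge \frac{K^2}{K-1}L,
\end{cases}\tag{1.1}
$$

with $L=\log N$. We can always secure expected log-wealth $F_K(G,L)$, and no strategy secures more, up to lower-order terms. So there is a sharp threshold for profiting from the advice. Just above the threshold it is optimal to pull arms uniformly at random, and to use the advice only to size the bets. We also determine exactly the pairs $(a,b)$ for which we can guarantee $aG-b\log N$. Vovk [1998] solved the corresponding problem for games with full information.

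Existing adversarial bandit bounds do not give such guarantees. For bounded rewards and $T$ pulls, the EXP4 algorithm of Auer et al. [2002] has regret $O(\sqrt{KT\log N})$, and the minimax order is $\sqrt{KT\log(N/K)}$ [Kale, 2014, Chase et al., 2025]. Auer et al. can replace $T$ by the best total reward when rewards are nonnegative, but log-returns have both signs and are unbounded below. One can also learn the direction and the size of the bet separately [Cutkosky and Orabona, 2018, van der Hoeven et al., 2020]. That approach suits experts who always stake the same fraction, but its bounds deteriorate with $T$ when the stakes vary. Our bounds do not involve $T$.

Section 2 reviews the single-armed case and proves the inequality that determines our bets. Section 3 describes and analyzes the Kelly-EXP4 algorithm. Section 4 shows that it is optimal, and Section 5 treats general payoffs.

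## 2 Betting with expert advice on a single arm

### 2.1 When every expert bets on the arm

Let the outcome be $X\in\{-1,1\}$. A bet $f\in[-1,1]$ multiplies our wealth by $1+fX$, and a negative bet shorts the arm. If $\mathbb E[X]=m$, then the Kelly bet is $f=m$, and

$$
\max_f\mathbb E[\log(1+fX)]=\varphi(m):=\frac12\sum_{x=\pm1}(1+mx)\log(1+mx)=\sum_{k=2,4,\dots}\frac{m^k}{k(k-1)}.\tag{2.1}
$$

Suppose instead that the outcomes are arbitrary and that expert $j$ proposes the bet $f_j$. Give each expert an initial weight $1/N$, multiply its weight by $1+f_jX$ after each pull, and bet the weighted average $g$ of the proposals. The total weight and our wealth are both multiplied by $1+gX$. If we start with wealth $1$, then they remain equal, which gives the guarantee $G-\log N$.

### 2.2 When only some of the experts bet on the arm

With many arms, only a fraction $q$ of the weight belongs to experts who chose the arm we pull. We will multiply their weights by $(1+f_jX)^{1/r}$ for some $r\ge1$ and leave the other weights alone. Let $g$ be their weighted average bet. By concavity, the total weight is multiplied by at most

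$$
Z(X)=1-q+q(1+gX)^{1/r}.\tag{2.2}
$$

We want our wealth to keep up with a fixed power $b$ of the total weight. So we need a bet that returns at least $Z(X)^b$ on both outcomes. The required inequality resembles the two-point hypercontractive inequality. As in Gross [1975], we prove it by differentiating in the exponent. Write $\psi(D)=D\log D-D+1$.

**Lemma 2.1.** *Let $1\le\kappa<r$ and $R>0$. For $u\ge r$, put $s=1/u$ and*

$$
D=D(u)=\Big(1+\frac{r-\kappa}{u-\kappa}\,(R^{1/r}-1)\Big)^u .
$$

*Then $D(r)=R$ and*

$$
\frac{d}{du}\Big[\Big(1-\frac\kappa u\Big)(D-1)\Big]=D\big(D^{-s}-1+s\log D\big)-\kappa s^2\psi(D).\tag{2.3}
$$

*Proof.* The function $h=D^{1/u}$ is positive and satisfies $h'=-(h-1)/(u-\kappa)$. Therefore

$$
D'=sD\log D-\frac{D-D^{1-s}}{1-\kappa s}.
$$

The left side of (2.3) is $\kappa s^2(D-1)+(1-\kappa s)D'$. Substituting $D'$ gives the result. ☐

**Lemma 2.2.** *Let $b\ge1$, $q\in[0,1]$, $g\in[-1,1]$, and $r=1+(b-1)q$. Then*

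$$
Z(1)^b+Z(-1)^b\le2.\tag{2.4}
$$

*Consequently, the bet $f=\frac12\big(Z(1)^b-Z(-1)^b\big)$ lies in $[-1,1]$ and satisfies $1+fx\ge Z(x)^b$ for $x=\pm1$.*

*Proof.* By continuity we can assume that $b>1$, $0<q<1$, and $0<|g|<1$. Let $D_x(u)$ be the function in Lemma 2.1 with $\kappa=1$ and $R=1+gx$. Then $D_x(b)=Z(x)^b$. Write $\langle\cdot\rangle$ for the average over $x=\pm1$, and define

$$
\Delta(u)=(1-1/u)\big(\langle D_x(u)\rangle-1\big).
$$

We have $\Delta(r)=0$, and we need $\Delta(b)\le0$.

Suppose that $\Delta(u)=0$ for some $u\ge r$. The numbers $D_1(u)$ and $D_{-1}(u)$ are positive and distinct, so $D_x(u)=1+mx$ with $0<|m|<1$. Averaging (2.3) gives

$$
\Delta'(u)=\langle(1+mx)^{1-s}\rangle-1+s(1-s)\varphi(m).
$$

Since $0<s<1$, the binomial series and (2.1) give

$$
1-\langle(1+mx)^{1-s}\rangle
=s(1-s)\sum_{k=2,4,\dots}\frac{m^k}{k!}\prod_{n=1}^{k-2}(n+s)
>s(1-s)\varphi(m).
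$$

Thus $\Delta'<0$ at every zero of $\Delta$. It follows that $\Delta$ is negative just after $r$ and cannot return to zero. This proves (2.4).

Finally, (2.4) gives $1+fx\ge\frac12\big(Z(1)^b+Z(-1)^b\big)+fx=Z(x)^b\ge0$ for both values of $x$. ☐

## 3 Kelly-EXP4 algorithm for a multi-armed bandit

### 3.1 Description of the Kelly-EXP4 algorithm

There are $K\ge2$ arms and $N\ge2$ experts. An *instance* consists of a horizon $T$, outcomes $X_{i,t}\in\{-1,1\}$, and advice $(A_{j,t},f_{j,t})\in\{1,\dots,K\}\times[-1,1]$. These are arbitrary and are fixed before the game.

At time $t$ we see the current advice of every expert. We then choose an arm $I_t$ and a bet $f_t\in[-1,1]$, possibly at random, and we observe only $X_{I_t,t}$. Our wealth and the log-wealth of expert $j$ are

$$
W_T=\prod_{t=1}^T(1+f_tX_{I_t,t}),\qquad G_{j,T}=\sum_{t=1}^T\log(1+f_{j,t}X_{A_{j,t},t}).
$$

Let $G^*=\max_jG_{j,T}$.

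The arm choice and the weights below are those of EXP4 [Auer et al., 2002], applied to log-returns. The bet comes from Lemma 2.2. It plays the role of the substitution function in Vovk [1998].

**Algorithm 1** Kelly-EXP4

**Require:** $b\ge1$. Set $w_j\leftarrow1/N$ for every $j$.

**For** $t=1,2,\dots$:

1. For each arm $i$, let $q_i$ be the fraction of the total weight held by experts with $A_{j,t}=i$. Let $g_i$ be their weighted average bet ($0$ if $q_i=0$), and let $r_i=1+(b-1)q_i$.
2. Draw $I_t=i$ with probability $r_i/(b+K-1)$.
3. Form $Z$ in (2.2) from $q_{I_t},g_{I_t},r_{I_t}$, and bet $f_t=\frac12\big(Z(1)^b-Z(-1)^b\big)$.
4. Observe $X=X_{I_t,t}$. For each $j$ with $A_{j,t}=I_t$, set $w_j\leftarrow w_j(1+f_{j,t}X)^{1/r_{I_t}}$.

If all the weights become zero, then we bet $0$ from then on. Each pull takes $O(N+K)$ operations. The bet has the sign of $g_{I_t}$, so we never short unless some expert does.

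### 3.2 Analysis of the Kelly-EXP4 algorithm

**Theorem 3.1.** *Let $b\ge1$ and $a=b/(b+K-1)$. On every instance, Kelly-EXP4 satisfies*

$$
\mathbb E[\log W_T]\ge aG^*-b\log N.\tag{3.1}
$$

*Proof.* Let $w_{j,t}$ be the weight of expert $j$ after pull $t$. At each pull the total weight is multiplied by at most $Z(X)$. By Lemma 2.2, our wealth is multiplied by at least $Z(X)^b$. Both start at $1$, so on every path and for every $j$,

$$
W_t\ge\Big(\sum_kw_{k,t}\Big)^b\ge w_{j,t}^{\,b}.\tag{3.2}
$$

Fix $j$ with $G_{j,T}>-\infty$, and let $i=A_{j,t}$. Conditioned on the past, the expected increment of $\log w_{j,t}$ is

$$
\frac{r_i}{b+K-1}\cdot\frac1{r_i}\log(1+f_{j,t}X_{i,t})=\frac ab\log(1+f_{j,t}X_{i,t}).
$$

Therefore $\mathbb E[\log w_{j,T}]=\frac abG_{j,T}-\log N$. Combine this with (3.2). ☐

For example, consider gamblers who change their arm and their fraction at most $n$ times. On each segment, the best fraction in hindsight is determined by the length of the segment and its number of wins. So $N\le(K(T+1)^2)^{n+1}$ experts suffice to include the best such gambler. The case $n=0$ is the problem of Ehlert [2017] with arbitrary outcomes.

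If we shrink the advice slightly, then nearly the same guarantee holds with high probability at all times.

**Theorem 3.2.** *Let $\epsilon,\delta\in(0,1)$, and run Kelly-EXP4 with each $f_{j,t}$ replaced by $(1-\epsilon)f_{j,t}$. For each $j$, with probability at least $1-\delta$,*

$$
\log W_t\ge(1-\epsilon)aG_{j,t}-b\log N-\frac{2b}{\epsilon}\log\frac1\delta\qquad\text{for all }t.
$$

*Here $G_{j,t}$ is computed from the original advice.*

*Proof.* Let $\lambda=1-\epsilon$ and $0<u\le\epsilon/2$. The function $c(x)=(1+\lambda x)^{1+u}-(1+x)$ is convex, and $c(0)=0$. Also $c(1)\le0$, because $(1+\epsilon/2)\log(2-\epsilon)\le\log2$. Hence $c\ge0$ on $[-1,0]$ and $c\le0$ on $[0,1]$.

The derivative of $1-(1+\lambda x)^{-u}-u\lambda\log(1+x)$ has the sign of $-c(x)$, so this function is minimized at $x=0$. That is,

$$
(1+\lambda x)^{-u}\le1-u\lambda\log(1+x),\qquad -1<x\le1.\tag{3.3}
$$

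We only need to consider times at which $G_{j,t}$ is finite. Let $i=A_{j,t}$, and apply (3.3) with $x=f_{j,t}X_{i,t}$ and $u=\epsilon/(2r_i)$. Conditioned on the past, the mean of $(w_{j,t}/w_{j,t-1})^{-\epsilon/2}$ is at most

$$
1-\frac{\epsilon\lambda a}{2b}\log(1+x)\le\exp\Big(-\frac{\epsilon\lambda a}{2b}\log(1+x)\Big).
$$

So $(Nw_{j,t})^{-\epsilon/2}\exp\big(\frac{\epsilon\lambda a}{2b}G_{j,t}\big)$ is a nonnegative supermartingale starting at $1$. Ville's inequality says that such a process ever reaches $1/\delta$ with probability at most $\delta$. Taking logarithms and using (3.2) finishes the proof. ☐

## 4 Optimality of the Kelly-EXP4 algorithm

### 4.1 The value of the game

For $G\ge0$, define

$$
V_K(G,N)=\sup_\Phi\ \inf_{\text{instances with }G^*\ge G}\ \mathbb E[\log W_T(\Phi)].
$$

The infimum includes all horizons. The strategy $\Phi$ may be randomized and may be told $G$ and $T$. Our main result is the following.

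**Theorem 4.1.** *Let $L=\log N$ and $\ell=L-8\sqrt{L\log(KL)}$. Then $V_K(G,N)\ge F_K(G,L)$ for all $G\ge0$. If $\ell>0$, then for all $G\ge 0$,*

$$
F_K(G,L)\le V_K(G,N)\le F_K(G,\ell)+\sqrt G+1.\tag{4.1}
$$

In particular, for fixed $K$ and $x\ge0$,

$$
\lim_{N\to\infty}\frac{V_K(x\log N,N)}{\log N}=F_K(x,1).\tag{4.2}
$$

Also, if $\log K=o(\log N)$ and $G/(K\log N)\to\infty$, then the regret $G-V_K(G,N)$ equals $(2+o(1))\sqrt{(K-1)G\log N}$.

For the converse we hide one informed expert among experts who give random advice, as in Ito [2024] and Chase et al. [2025]. To get sharp constants, we need to show that the informed expert is of almost no use until nearly $\log N$ nats of information about it have been revealed.

Fix $K$ and $N$ with $\ell>0$. Since $KL\ge2\log2$ and $L>64\log(KL)$, we have $KL>40$. Let $U$ be a random variable with finitely many values. Let $\xi_1(U),\dots,\xi_K(U)$ be identically distributed, with

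$$
\mathbb E[\xi_i]=0,\qquad\sigma^2:=\mathbb E[\xi_i^2]\le2\ell,\qquad\xi_i^2\le4K\ell.\tag{4.3}
$$

Let $m_T$ converge to a limit in $(-1,1)$, and put $v_T=\sqrt{(1-m_T^2)/T}$.

For large $T$, the *hidden expert model* is defined as follows. Draw independent copies $U_{j,t}$ of $U$, and an independent uniform index $J\in\{1,\dots,N\}$. Given these, the outcomes are independent, and $X_{i,t}$ has mean

$$
m_T+v_T\,\xi_i(U_{J,t}).
$$

We are shown $U_{1,t},\dots,U_{N,t}$ before pull $t$. Let $M_t$ be the conditional mean of $X_{I_t,t}$ given everything we know when we place bet $t$.

**Lemma 4.1.** *As $T\to\infty$, uniformly over strategies,*

$$
\sum_{t=1}^T\mathbb E\big[(M_t-m_T)^2\big]\le Tv_T^2\big((KL)^{-2}+o(1)\big).
$$

We prove the lemma in Section 4.2.

*Proof of Theorem 4.1.* If $G\le KL$, then we obtain $F_K(G,L)=0$ by never betting. In the second case of (1.1), use Theorem 3.1 with $b=1$. In the third case, use $b=\sqrt{(K-1)G/L}-(K-1)\ge1$. In both cases $aG-bL=F_K(G,L)$. This proves the first inequality.

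For the converse, let $U=(A,\zeta)$, where $A$ is a uniform arm and $\zeta$ is an independent uniform sign. Take $m_T=\alpha/\sqrt T$ and

$$
\xi_i(U)=\beta\big(K\mathbb 1(A=i)-1\big)+\gamma\zeta\,\mathbb 1(A=i).\tag{4.4}
$$

Choose $\alpha,\beta,\gamma\ge0$ as follows.

| Range of $G$ | $\alpha$ | $\beta$ | $\gamma^2$ |
|---|---|---|---|
| $G\le K\ell$ | $0$ | $0$ | $2G$ |
| $K\ell\le G\le\frac{K^2}{K-1}\ell$ | $\sqrt{2(G/K-\ell)}$ | $\alpha$ | $2(K^2\ell-(K-1)G)$ |
| $G\ge\frac{K^2}{K-1}\ell$ | $\sqrt{2G}-\sqrt{2(K-1)\ell}$ | $\sqrt{2\ell/(K-1)}$ | $0$ |

In every case,

$$
\sigma^2=(K-1)\beta^2+\frac{\gamma^2}K\le2\ell,\qquad
(\alpha+(K-1)\beta)^2+\gamma^2=2G,\qquad
\frac{\alpha^2}2=F_K(G,\ell).\tag{4.5}
$$

The Cauchy–Schwarz inequality gives $\xi_i^2\le((K-1)\beta+\gamma)^2\le(2K-1)\sigma^2$, so (4.3) holds.

Write $U_{j,t}=(A_{j,t},\zeta_{j,t})$. Expert $j$ recommends arm $A_{j,t}$ and the bet

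$$
f_{j,t}=\big(\alpha+(K-1)\beta+\gamma\zeta_{j,t}\big)/\sqrt T.
$$

The arm recommended by expert $J$ has mean $f_{J,t}+O(T^{-3/2})$. Thus $G_{J,T}$ is a sum of i.i.d. terms, and Taylor's theorem and (4.5) show that its mean tends to $G$ and its variance tends to $2G$. A centered random variable $Y$ satisfies $\mathbb E[Y^+]\le\frac12\sqrt{\operatorname{Var}Y}$. So the shortfall $d=(G-G_{J,T})^+$ satisfies

$$
\mathbb E[d]\le\sqrt{G/2}+o(1).\tag{4.6}
$$

Next we bound our own wealth. We have $M_t=O(T^{-1/2})$ uniformly. Equation (2.1), Minkowski's inequality, and Lemma 4.1 give

$$
\mathbb E[\log W_T]\le\sum_{t=1}^T\mathbb E[\varphi(M_t)]
=\frac12\sum_{t=1}^T\mathbb E[M_t^2]+o(1)
\le\frac12\Big(\alpha+\frac1{KL}\Big)^2+o(1).\tag{4.7}
$$

It remains to make $G^*\ge G$ hold surely. Append $\lceil d/\log2\rceil$ pulls in which every arm wins and every expert bets $1$. Expert $J$ then has log-wealth at least $G$, and ours increases by at most $d+\log2$. For each $T$, the number of appended pulls is bounded. We can therefore pad the game to a deterministic length with independent fair outcomes on which the experts bet $0$. These cannot increase our expected log-wealth.

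The resulting random instance does not depend on our actions, and it always satisfies $G^*\ge G$. Recall that $\alpha\le\sqrt{2G}$ and $KL>40$. By (4.5)–(4.7), our final expected log-wealth is at most

$$
F_K(G,\ell)+\frac{\sqrt{2G}}{40}+\frac1{3200}+\sqrt{G/2}+\log2+o(1).
$$

For large $T$ this is less than $F_K(G,\ell)+\sqrt G+1$. For each strategy, some fixed instance is at least as bad as this average. ☐

Call a pair $(a,b)$ with $a>0$ and $b\ge0$ *attainable* if, for every $N$, some strategy satisfies (3.1) on every instance.

**Corollary 4.1.** *The pair $(a,b)$ is attainable if and only if*

$$
a<1\qquad\text{and}\qquad b\ge a\max\Big\{K,\frac{K-1}{1-a}\Big\}.
$$

*Proof.* For $1/K\le a<1$, sufficiency is Theorem 3.1. For $a<1/K$, run Kelly-EXP4 with parameter $1$ and multiply its bets by $aK$. This attains $(a,aK)$, because $\log(1+cx)\ge c\log(1+x)$ for $c\in(0,1]$.

Conversely, (4.2) shows that an attainable pair satisfies $ax-b\le F_K(x,1)$ for all $x\ge0$. Letting $x\to\infty$ gives $a<1$. Taking $x=K$ gives $b\ge aK$. If $a\ge1/K$, then taking $x=(K-1)/(1-a)^2$ gives $b\ge a(K-1)/(1-a)$. ☐

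So neither constant in Theorem 3.1 can be improved, for any $K$ and any value of the parameter.

### 4.2 The informed expert stays hidden

*Proof of Lemma 4.1.* Put $y=2\sqrt{L\log(KL)}$, so that $\ell=L-4y$. Since $4y<L$, we have $y>4y^2/L=16\log(KL)$. All error terms below are for $T\to\infty$ and do not depend on the strategy.

Let $\mathcal F_t$ be generated by the strategy's random seed and everything it has seen through pull $t$. Let $P$ be the law of the model, and let $P_j=P(\,\cdot\mid J=j)$. Let $Q$ be the law under which the outcomes are instead i.i.d. with mean $m_T$, independently of the advice. The likelihood ratio of $P_j$ to $Q$ on $\mathcal F_t$ is

$$
\Lambda_{j,t}=\prod_{n\le t}\Big(1+\frac{v_T\,\xi_{I_n}(U_{j,n})\,X_{I_n,n}}{1+m_TX_{I_n,n}}\Big).
$$

Define

$$
S_{j,t}=\frac1{2T}\sum_{n\le t}\xi_{I_n}(U_{j,n})^2,\qquad E_j=\{S_{j,T}>\ell+y\}.
$$

We can think of $S_{j,t}$ as the information that our pulls have collected about expert $j$. A strategy can make it large for a few experts by following them. We first show that it cannot do so for many.

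*Step 1: few of the events $E_j$ occur.* This is the counting argument behind the Johnson bound in coding theory. Let $z_j\in\mathbb R^{KT}$ have coordinates $\frac12(\xi_i(U_{j,t})^2-\sigma^2)$. By the law of large numbers and (4.3), the Gram matrix of $z_1,\dots,z_N$, divided by $T$, converges in probability to $c$ times the identity, where

$$
c=K\operatorname{Var}(\xi_1^2/2)\le2K^2L^2.
$$

So with probability $1-o(1)$, the largest eigenvalue of the Gram matrix is at most $3K^2L^2T$.

Let $\chi\in\mathbb R^{KT}$ have coordinates $\mathbb 1(I_t=i)$. Then $\|\chi\|^2=T$, so on this event $\sum_j(z_j\cdot\chi)^2\le3K^2L^2T^2$. On $E_j$ we have $z_j\cdot\chi=T(S_{j,T}-\sigma^2/2)>Ty$. Hence at most $3K^2L^2/y^2\le K^2L$ of the events occur. Since $N$ is fixed,

$$
\sum_jQ(E_j)\le K^2L+o(1).\tag{4.8}
$$

*Step 2: the likelihood ratio of expert $J$ stays well below $N$.* Let $\tau_j$ be the first time at which $S_{j,t}>\ell+y$, or $T$ if there is no such time. Define

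$$
C_j=\{\Lambda_{j,t}>2Ne^{-y}\text{ for some }t\le\tau_j\}.
$$

Both $E_j$ and $C_j$ belong to $\mathcal F_{\tau_j}$.

Let $\theta=y/L$. Condition on the past, the current advice, and $I_t$, and write $\xi=\xi_{I_t}(U_{j,t})$. Under $Q$, the next factor of $\Lambda_j$ is $1+O(T^{-1/2})$, with mean $1$ and variance $\xi^2/T$. Its $\theta$-th moment under $P_j$ is its $(1+\theta)$-th moment under $Q$, which is

$$
1+\theta(1+\theta)\frac{\xi^2}{2T}+O(T^{-3/2}).
$$

Therefore, for a constant $C$ that does not depend on $T$,

$$
\Lambda_{j,t}^{\theta}\exp\big(-\theta(1+\theta)S_{j,t}-CtT^{-3/2}\big)
$$

is a $P_j$-supermartingale.

For $t\le\tau_j$ and large $T$, we have $S_{j,t}\le\ell+y+O(1/T)\le L$. Thus $(1+\theta)S_{j,t}\le L-2y+o(1)$. So for large $T$, the supermartingale exceeds $e^{\theta y}$ on $C_j$. Ville's inequality gives

$$
P_j(C_j)\le e^{-y^2/L}=(KL)^{-4}.
$$

Changing measure at time $\tau_j$ gives

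$$
P_j(E_j\setminus C_j)=\mathbb E_Q\big[\Lambda_{j,\tau_j}\mathbb 1(E_j\setminus C_j)\big]\le2Ne^{-y}Q(E_j).
$$

Outside $E_j$ we have $\tau_j=T$. Averaging over $j$ and using (4.8), we get

$$
P\Big(\max_{t\le T}\Lambda_{J,t}>2Ne^{-y}\Big)\le(KL)^{-4}+2K^2Le^{-y}+o(1).\tag{4.9}
$$

*Step 3: the posterior stays spread out.* Let $\bar\Lambda_t=N^{-1}\sum_j\Lambda_{j,t}$. This is the likelihood ratio of $P$ to $Q$ on $\mathcal F_t$, so $\mathbb E_P[1/\bar\Lambda_t]=1$. The posterior probability that $J=j$ is $\pi_{j,t}=\Lambda_{j,t}/(N\bar\Lambda_t)$. By (4.9), uniformly in $t$,

$$
\mathbb E_P\Big[\sum_j\pi_{j,t}^2\Big]=\mathbb E_P[\pi_{J,t}]
\le(KL)^{-4}+(2K^2L+2)e^{-y}+o(1)\le2(KL)^{-4}+o(1).
$$

The advice at time $t$ is independent of $(J,\mathcal F_{t-1})$, so

$$
M_t-m_T=v_T\sum_j\pi_{j,t-1}\,\xi_{I_t}(U_{j,t}).
$$

We bound the square for arm $I_t$ by the sum of the squares over all $K$ arms. For each fixed $i$, the variables $\xi_i(U_{j,t})$ are centered and independent of each other and of $\mathcal F_{t-1}$. Therefore

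$$
\mathbb E\big[(M_t-m_T)^2\big]\le v_T^2K\sigma^2\,\mathbb E\Big[\sum_j\pi_{j,t-1}^2\Big]\le v_T^2\big(4(KL)^{-3}+o(1)\big).
$$

Sum over $t$ and use $KL>40$. ☐

## 5 Betting on arms with general payoffs

Now let the outcomes take values in any set, and fix $B>1$. A bet is a function $R$ from outcomes to $[0,B]$, which gives the factor that multiplies our wealth. We assume that the allowed bets on each arm form a convex set containing the constant $1$. This includes $R=1+fX$ with $X\in[-1,B-1]$ and $f\in[0,1]$. It also includes the bounded e-values of Sandoval et al. [2026], without their i.i.d. assumption. Define

$$
\kappa=\kappa(B)=\frac{B\log^2B}{2\psi(B)}.
$$

This constant tends to $1$ as $B\downarrow1$, and it is asymptotic to $\frac12\log B$ as $B\to\infty$.

We modify Kelly-EXP4 as follows. Take $b\ge\kappa$ and $r_i=\kappa+(b-\kappa)q_i$, and draw arm $i$ with probability $r_i/(b+\kappa(K-1))$. Let $\bar R$ be the weighted average of the bets $R_j$ proposed for the drawn arm $i$, or $1$ if $q_i=0$. We place the bet

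$$
1+\frac{bq_i}{r_i}(\bar R-1),
$$

which is allowed because $bq_i\le r_i$. Then we multiply the weight of each expert $j$ on that arm by $R_j(X)^{1/r_i}$.

**Theorem 5.1.** *The modified algorithm satisfies (3.1) with $a=b/(b+\kappa(K-1))$. Hence, for each $G\ge0$, we can secure expected log-wealth $F_K(G,\kappa\log N)$ on all instances with $G^*\ge G$.*

*The constant $\kappa(B)$ is sharp. If $0<c<\kappa(B)$, then there is a two-outcome game with returns in $[0,B]$ in which $\big(a,\frac{c(K-1)}{1-a}\big)$ is not attainable for any $a<1$ sufficiently close to $1$.*

*Proof.* The proof of Theorem 3.1 applies once we show that

$$
(1-q+qR^{1/r})^b\le1+\frac{bq}r(R-1)\qquad\text{for }0\le R\le B,\quad r=\kappa+(b-\kappa)q.\tag{5.1}
$$

Let $\eta(z)=\int_0^1(1-v)e^{-vz}\,dv$, so that $e^{-z}-1+z=z^2\eta(z)$. The function $\eta$ is positive and decreasing, and $\eta(0)=1/2$. Also $\kappa=1/(2\eta(\log B))\ge1$.

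By continuity we can assume that $b>\kappa$, $q>0$, and $0<R<B$. Take $D$ from Lemma 2.1 and write $z=\log D$. The right side of (2.3) equals

$$
Ds^2z^2\big(\eta(sz)-\kappa\eta(z)\big).
$$

If $z\le0$, then $\eta(sz)\le\eta(z)\le\kappa\eta(z)$. If $0\le z\le\log B$, then $\eta(sz)\le1/2\le\kappa\eta(z)$. So $(1-\kappa/u)(D-1)$ is nonincreasing as long as $D\le B$. Since $1-\kappa/u$ is positive and increasing, this forces $D\le\max(R,1)<B$, and so $D$ never reaches $B$. Comparing $u=r$ with $u=b$ gives (5.1). Optimizing over $b/\kappa\ge1$ as in Theorem 4.1, or never betting, gives $F_K(G,\kappa\log N)$.

For sharpness, let $0<\rho<1/B$, and allow the bets

$$
R(1)=p/\rho,\qquad R(-1)=(1-p)/(1-\rho),\qquad p\in[\rho,B\rho].
$$

If an arm wins with probability $p$, then every bet has expected log-return at most $k(p)=\mathrm{kl}(p,\rho)$, the Bernoulli Kullback–Leibler divergence. The bet indexed by $p$ attains this when it is allowed. Fix $p\in(\rho,B\rho)$, and write $k=k(p)$ and $\nu=p(1-p)k'(p)^2$.

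Fix $N$ with $\ell>0$. Use the hidden expert model with $m_T=2p-1$, and with $\gamma=0$ and $\beta=\sqrt{2\ell/(K-1)}$ in (4.4). The arm recommended by expert $J$ wins with probability

$$
p_T=p+\sqrt{2(K-1)\ell\,p(1-p)/T}.
$$

Let every expert place the bet indexed by $p_T$, which is allowed for large $T$. Taylor's theorem, the Cauchy–Schwarz inequality, and Lemma 4.1 give

$$
\mathbb E[G_{J,T}]=Tk+\sqrt{2(K-1)\ell\nu T}+O(1),
$$

$$
\mathbb E[\log W_T]\le\sum_{t=1}^T\mathbb E\Big[k\Big(\frac{1+M_t}2\Big)\Big]\le Tk+\frac{\sqrt{\nu T}}{KL}+o(\sqrt T).
$$

Suppose that $\big(a,\frac{c(K-1)}{1-a}\big)$ is attainable along a sequence $a\uparrow1$. Take $T=\big\lceil c(K-1)L/(k(1-a)^2)\big\rceil$. Averaging (3.1) over the model gives

$$
\sqrt{\nu T}\Big(\sqrt{2(K-1)\ell}-\frac1{KL}\Big)
\le(1-a)Tk+\frac{c(K-1)L}{1-a}+o(\sqrt T)
=2\sqrt{c(K-1)LkT}+o(\sqrt T).
$$

Divide by $\sqrt{TL}$, let $a\uparrow1$, and then let $N\to\infty$. We obtain $c\ge\nu/(2k)$.

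Finally, put $p=D\rho$ with $1<D<B$. As $\rho\to0$, we have $k\sim\rho\psi(D)$ and $\nu\sim\rho D\log^2D$, so $\nu/(2k)\to\kappa(D)$. Choosing $D$ close to $B$ and $\rho$ small makes $\nu/(2k)>c$, which is a contradiction. ☐

For general payoffs we have shown sharpness only as $a\to1$, and we do not determine the whole set of attainable pairs. In both games the algorithm needs neither $T$ nor $G^*$ to satisfy (3.1), but the value of $b$ that attains $F_K$ depends on $G$.

## References

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77, 2002.

Z. Chase, S. Ito, and I. Mehalel. A tight lower bound for non-stochastic multi-armed bandits with expert advice. arXiv:2511.00257, 2025.

T. M. Cover. Universal portfolios. *Mathematical Finance*, 1(1):1–29, 1991.

A. Cutkosky and F. Orabona. Black-box reductions for parameter-free online learning in Banach spaces. In *Conference on Learning Theory*, 2018.

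K. Ehlert. Optimal betting for a multi-armed bandit. Manuscript, 2017.

L. Gross. Logarithmic Sobolev inequalities. *American Journal of Mathematics*, 97(4):1061–1083, 1975.

S. Ito. On the minimax regret for contextual linear bandits and multi-armed bandits with expert advice. In *Advances in Neural Information Processing Systems*, 2024.

S. Kale. Multiarmed bandits with limited expert advice. In *Conference on Learning Theory*, 2014.

J. L. Kelly. A new interpretation of information rate. *Bell System Technical Journal*, 35(4):917–926, 1956.

R. J. Sandoval, I. Waudby-Smith, and M. I. Jordan. Multi-armed sequential hypothesis testing by betting. arXiv:2603.17925, 2026.

D. van der Hoeven, A. Cutkosky, and H. Luo. Comparator-adaptive convex bandits. arXiv:2007.08448, 2020.

V. Vovk. A game of prediction with expert advice. *Journal of Computer and System Sciences*, 56(2):153–173, 1998.
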